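\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\def\Reals{{\mathbb R}}
\def\Complex{{\mathbb C}}
\def\Integers{{\mathbb Z}}
\def\Tr{{\mathsf T}}
\def\cV{{\mathcal V}}
\def\fg{{\mathfrak g}}
\def\one{{\mathbf 1}}
\def\dif{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Smooth and Holomorphic Universality\\ of a Single Quadratic Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that neural ordinary differential equations with quadratic dynamics, constant weights, and $d+1$ states are universal approximators on $[0,1]^d$ for every $d \geq 2$. The approximation holds in every $C^r$ norm and, for holomorphic targets, uniformly on complex polydiscs. The degree, the width, and the number of control segments are all the smallest possible, and an explicit family with six real parameters suffices in every dimension. The same family approximates every diffeomorphism of $\Reals^d$. By contrast, approximation of all derivatives is impossible for feedforward nets of any fixed size, whatever their smooth activation functions, and for quadratic neural ODEs of width $d$ with any fixed number of control segments. Unlimited repetition of one simple layer thus provides a kind of expressivity that no choice of activations can replace.
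\end{abstract}

\section{Introduction}\label{sec:introduction}

The differential analyzer \cite{Bush_1931}, \cite{Shannon_1941} raised the question of how much a fixed, finite interconnection of adders, multipliers, and integrators can express. Rubel found one algebraic differential equation whose smooth solutions approximate every continuous function of time \cite{Rubel_1981}. Boshernitzan obtained analytic solutions on compact intervals \cite{Boshernitzan_1986}. Bournez and Pouly then built a universal polynomial initial value problem, whose dimension they estimate at more than three hundred \cite{Bournez_2020}. There are parallel results for feedforward nets: a net of fixed size can approximate every continuous function on a cube if its activations are specially designed \cite{Maiorov_1999}, and certain elementary activations already suffice \cite{Yarotsky_2021}.

All of these results concern the uniform norm, and none can be extended to derivatives of all orders. An algebraic differential equation is inherited by smooth limits of its solutions. A net of fixed size has too few degrees of freedom to match the high-order Taylor coefficients of a function of two variables, by a counting argument that goes back to Hilbert \cite{Hilbert_1902}. Voronin's theorem \cite{Voronin_1975} is of a stronger kind. Shifts of the Riemann zeta function approximate nonvanishing holomorphic functions on complex discs, so all derivatives converge at once. It is natural to ask whether a small machine built from elementary operations can be universal in this stronger sense.

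Hanson and Raginsky \cite{Hanson_2025} proposed quadratic neural ODEs as a model in which expressivity must come from depth, and drew attention to the analogies with universal differential equations and with Voronin's theorem. They approximate the unit ball of the Sobolev space $\mathcal W^{n,\infty}([0,1]^d)$ to accuracy $\epsilon$ with $O(\epsilon^{-1/n})$ states and $O(\epsilon^{-(d-1)/n})$ control segments. Other approaches also let some part of the model grow. Lie-theoretic controllability keeps the state dimension fixed but places no bound on the number of switchings \cite{Cuchiero_2020}, \cite{Agrachev_2022}, \cite{Cai_2025}. Autonomous neural ODEs are universal with one extra state if the vector field is itself drawn from a universal class \cite{Zhang_2020}, or with simple vector fields if the number of states grows \cite[Theorem 2.13]{Kidger_2022}.

We show that none of this growth is needed. For $d \geq 2$, autonomous quadratic ODEs with $d+1$ states approximate every smooth function with all its derivatives, and every real holomorphic function on a polydisc (Theorem \ref{thm:functions}). They also approximate every diffeomorphism of $\Reals^d$ (Theorem \ref{thm:diffeos}). The extra state is necessary, and no feedforward net of fixed size has the same property (Theorem \ref{thm:lower}).

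The construction is a weakly damped oscillator of very large amplitude, coupled to periodic functions of its own position. The coupling averages out except at the turning points, where it gives the state a small nonlinear kick. The phase of each kick is set by one digit of the initial amplitude, so the autonomous system executes an open-loop control stored in a single number. The result accumulates as a small time delay of the oscillator. The clock therefore doubles as the output register, and the other $d$ degrees of freedom, including two of the oscillator's own, all carry input data.

Several ingredients are borrowed. The kicks are an instance of scattering on a resonance \cite{Neishtadt_2005}. Selecting many phases with one number is the mechanism behind \cite{Voronin_1975} and \cite{Yarotsky_2021}. Generating volume-preserving maps from shears follows Anders\'en \cite{Andersen_1990}. The closest results in dynamics are Turaev's universal maps \cite{Turaev_2003}, \cite{Turaev_2015}, whose rescaled iterates approximate arbitrary dynamics through long compositions of H\'enon-like maps. Those are obtained by perturbation in an infinite-dimensional space of maps, whereas we have only finitely many coefficients to adjust.

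Section \ref{sec:model} specifies the model and the explicit family. Section \ref{sec:main_results} contains the statements and proofs.

\section{Model description}\label{sec:model}

Following \cite{Hanson_2025}, a quadratic neural ODE of width $W \geq d$ with input $x \in \Reals^d$ is the initial value problem
\begin{equation}\label{eq:model}
\begin{split}
	\dot y_i &= \sum_{j=1}^W a_{ij}(t) y_j + \sum_{j,k=1}^W q_{ijk}(t) y_j y_k + b_i(t), \\
	y(0) &= (x,0,\dots,0) \in \Reals^W .
\end{split}
\end{equation}
Its output is $\hat f(x) = c^\Tr y(T)$. The model has $D$ \textit{segments} if the controls are constant on each of $D$ intervals partitioning $[0,T]$, and it is \textit{autonomous} if $D=1$. The horizon can be set to $1$ by rescaling the controls. We also allow complex inputs. The coefficients and the time always remain real, and $\hat f$ is holomorphic on the open set of $x \in \Complex^d$ for which the solution exists on $[0,T]$.

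Let $d \geq 2$. All of our approximations use the following autonomous system, with states $\re\zeta, \im\zeta, v \in \Reals$ and $z \in \Reals^{d-2}$:
\begin{equation}\label{eq:family}
\begin{split}
	\dot\zeta &= (\delta + i) v \zeta + \delta\gamma \left( \one^\Tr z + \bar\zeta^2 \right) \\
	\dot v &= -\frac{1+\mu^2}{2\delta} \left( |\zeta|^2 - 1 \right) - 2\mu v + \gamma \re(\zeta^2) \\
	\dot z &= J z + \gamma \re(\zeta^2) \one .
\end{split}
\end{equation}
Here $\one$ is the vector of ones. The matrix $J$ is block diagonal, with blocks
\begin{equation*}
	\frac{j}{d} \begin{bmatrix} 0 & -1 \\ 1 & 0 \end{bmatrix}, \qquad j = 1,\dots,\lfloor d/2 \rfloor - 1,
\end{equation*}
and one additional $1 \times 1$ zero block if $d$ is odd. For $d=2$ the variable $z$ is absent. In the affine coordinates
\begin{equation}\label{eq:coordinates}
\begin{aligned}
	y_1 &= \frac{1 - \re\zeta}{\delta\sigma}, & y_2 &= \frac{v - v_0}{\sigma}, \\
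	y_{3:d} &= \frac{z}{\sigma}, & y_{d+1} &= \frac{\im\zeta}{\sigma},
\end{aligned}
\end{equation}
the system \eqref{eq:family} has the form \eqref{eq:model} with $W = d+1$ and $D=1$. The output will be $y_{d+1}(T)$. Only the six numbers $\delta,\mu,\gamma,\sigma,v_0,T$ depend on the target and the accuracy.

\section{Main results}\label{sec:main_results}

This section proves two approximation theorems and then the corresponding impossibility results. We begin with six lemmas. Lemma \ref{lem:polar} reduces \eqref{eq:family} to a linear oscillator with trigonometric coupling. Lemmas \ref{lem:passage}--\ref{lem:simulation} show that this oscillator can imitate any control of a certain driftless control system. Lemma \ref{lem:lie} identifies maps that the control system can approximate, and Lemma \ref{lem:assembly} puts these facts together.

\begin{lemma}\label{lem:polar}
	Under the substitution $\re\zeta = e^{\delta w}\cos\theta$, $\im\zeta = e^{\delta w}\sin\theta$, the system \eqref{eq:family} pulls back to a system whose right-hand side is entire in $(\theta,w,v,z,\delta)$. At $\delta = 0$ it is
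	\begin{equation}\label{eq:oscillator}
	\begin{split}
		\dot\theta &= v \\
		\dot w &= v + \gamma \left( \one^\Tr z \cos\theta + \cos 3\theta \right) \\
		\dot v &= -(1+\mu^2) w - 2\mu v + \gamma \cos 2\theta \\
		\dot z &= Jz + \gamma \cos(2\theta) \one .
	\end{split}
	\end{equation}
\end{lemma}

\begin{proof}
	Dividing the first equation of \eqref{eq:family} by $\zeta$ and taking real and imaginary parts gives
	\begin{align*}
		\dot w &= v + \gamma \left( \one^\Tr z\, e^{-\delta w}\cos\theta + e^{\delta w}\cos 3\theta \right) \\
		\dot\theta &= v - \delta\gamma \left( \one^\Tr z\, e^{-\delta w}\sin\theta + e^{\delta w}\sin 3\theta \right).
	\end{align*}
	In the other equations, $\re(\zeta^2) = e^{2\delta w}\cos 2\theta$, and $(|\zeta|^2-1)/(2\delta) = (e^{2\delta w}-1)/(2\delta)$ is entire with value $w$ at $\delta=0$. These identities extend to complex states by analyticity.
\end{proof}

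We study \eqref{eq:oscillator} near a large solution of its linear part. For small $\mu > 0$ put
\begin{equation*}
	\Lambda(t) = e^{-\mu t}(\cos t + \mu \sin t), \qquad \rho = e^{-\pi\mu}.
\end{equation*}
Then $\dot\Lambda = -(1+\mu^2)e^{-\mu t}\sin t$ and $\Lambda(t+\pi) = -\rho\Lambda(t)$. The critical points of $\Lambda$ are the times $n\pi$, and its zeros are
\begin{equation*}
	t_n = n\pi + \frac{\pi}{2} + \arctan\mu .
\end{equation*}
For every $\tau$, the curve $\tau(\Lambda,\Lambda,\dot\Lambda,0)$ solves \eqref{eq:oscillator} with $\gamma=0$.

When $\gamma = \mu = 0$, the general solution of \eqref{eq:oscillator} is
\begin{equation}\label{eq:frame}
\begin{aligned}
	w &= \frac{\alpha-\beta}{2}\cos t + h \sin t, & v &= \dot w, \\
	\theta &= \frac{\alpha+\beta}{2} + w, & z &= e^{tJ}\eta .
\end{aligned}
\end{equation}
Write $\xi = (\alpha,\beta,\eta,h) \in \Complex^{d+1}$, and let $P(t)$ be the invertible linear map $\xi \mapsto (\theta,w,v,z)$ defined by \eqref{eq:frame}. It has period $2\pi d$. The substitution
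\begin{equation}\label{eq:substitution}
	(\theta,w,v,z) = \tau(\Lambda,\Lambda,\dot\Lambda,0) + P(t)\xi
\end{equation}
turns \eqref{eq:oscillator} into
\begin{equation}\label{eq:moving}
	\dot\xi = \mu B_\mu(t)\xi + \gamma \sum_{1 \leq |k| \leq 3} e^{ik\tau\Lambda(t)} F_k(t,\xi).
\end{equation}
The matrices $B_\mu(t)$ are uniformly bounded. The fields $F_k$ are entire, have period $2\pi d$ in $t$, and do not depend on $\mu,\gamma,\tau$.

Only the values of $F_k$ at the times $n\pi$ will matter. For even $n$, \eqref{eq:frame} gives $\theta = \alpha$, $\partial_w = -2\partial_\beta$, and $\partial_v = \partial_h$. For odd $n$ it gives $\theta = \beta$, $\partial_w = -2\partial_\alpha$, and $\partial_v = -\partial_h$. Hence, for even $n$,
\begin{equation}\label{eq:kicks}
\begin{split}
	F_{\pm1}(n\pi,\xi) &= -\left( \one^\Tr e^{n\pi J}\eta \right) e^{\pm i\alpha}\partial_\beta \\
	F_{\pm2}(n\pi,\xi) &= \tfrac12 e^{\pm 2i\alpha} Y_n \\
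	F_{\pm3}(n\pi,\xi) &= -e^{\pm 3i\alpha}\partial_\beta ,
\end{split}
\end{equation}
where $Y_n = (-1)^n\partial_h + (e^{-n\pi J}\one)\cdot\partial_\eta$. For odd $n$ the same formulas hold with $\alpha$ and $\beta$ interchanged.

Call a holomorphic function or vector field \textit{real} if it is real at real points. Let $\cV$ be the finite-dimensional space of real vector fields in the complex span of all the $F_k(n\pi,\cdot)$. This is the space of controls that the oscillator will imitate.

The next lemma computes the effect of one turning point. We write $\Gamma_k = \int_\Reals e^{iks^2}\dif s$ for the Fresnel integrals, which are nonzero and satisfy $\Gamma_{-k} = \overline{\Gamma_k}$. Sums over $k$ and $l$ range over $\{\pm1,\pm2,\pm3\}$.

\begin{lemma}\label{lem:passage}
	Let $\kappa > 0$, $\lambda \geq 3$, and $L = \ln\lambda$. Consider
	\begin{equation*}
		\frac{\dif\xi}{\dif s} = \kappa\sqrt\lambda \sum_k e^{ik\lambda s^2} H_k(s,\xi) + R(s,\xi), \quad \xi(-1) = \xi_0 .
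	\end{equation*}
	Suppose that, for $|s| \leq 1$ and $|\xi - \xi_0| \leq 1$, the fields are smooth, the $C^2$ norms of the $H_k$ are at most $M$, and $|R| \leq M\kappa^2$. If $\kappa + \kappa^2 L$ is sufficiently small, then the solution exists on $[-1,1]$ and
	\begin{equation*}
	\begin{split}
		\xi(1) &= \xi_0 + \kappa\sum_k \Gamma_k H_k(0,\xi_0) \\
		&\qquad + O\left( \kappa^2(1+\kappa L)^2 + \kappa\lambda^{-1/2}L \right).
	\end{split}
	\end{equation*}
	The constants depend only on $M$ and $d$.
\end{lemma}

\begin{proof}
	For $s<0$ let $E_k(s) = \sqrt\lambda\int_{-1}^s e^{ik\lambda t^2}\dif t$, and extend $E_k$ to $s>0$ as an odd function. Then $E_k' = \sqrt\lambda e^{ik\lambda s^2}$ for $s \neq 0$, and $E_k(\pm1)=0$. The tail bound for the Fresnel integral gives
	\begin{equation*}
		|E_k(s)| \leq \frac{C}{1+\sqrt\lambda|s|}, \qquad 2E_k(0^-) = \Gamma_k + O(\lambda^{-1/2}).
	\end{equation*}
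	Put $g_{kl}(s) = \sqrt\lambda E_k(s) e^{il\lambda s^2}$. Integrating over $[-1,1]$,
	\begin{gather*}
		\int |E_k| = O(\lambda^{-1/2}L), \qquad \int |g_{kl}| = O(L), \\
		\int |s\, g_{kl}| = O(1).
	\end{gather*}
	As long as $|\xi - \xi_0| \leq 1$, integration by parts on each side of $0$ yields
	\begin{align*}
		\xi(s) - \xi_0 &= \kappa\sum_k E_k(s) H_k(s,\xi(s)) \\
		&\quad + 1_{\{s>0\}}\, \kappa\sum_k 2E_k(0^-) H_k(0,\xi(0)) \\
		&\quad + \int_{-1}^s \Big( R - \kappa\sum_k E_k \big( \partial_s H_k + (\partial_\xi H_k) R \big) \Big) \\
		&\quad - \kappa^2\sum_{k,l}\int_{-1}^s g_{kl}\, (\partial_\xi H_k) H_l .
	\end{align*}
	Thus $\omega := \sup_s|\xi(s)-\xi_0| = O(\kappa + \kappa^2 L)$, and the solution stays in the ball up to $s=1$.

	Now take $s=1$. The first line vanishes. The second equals $\kappa\sum_k\Gamma_k H_k(0,\xi_0) + O(\kappa\omega + \kappa\lambda^{-1/2})$. The third is $O(\kappa^2 + \kappa\lambda^{-1/2}L)$. In the fourth, $g_{kl}$ is odd, so we may subtract from $(\partial_\xi H_k)H_l$ its value at $(0,\xi_0)$. The difference is $O(|s|+\omega)$, so this line is $O(\kappa^2(1+\omega L))$. Adding the errors proves the lemma.
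\end{proof}

The error in Lemma \ref{lem:passage} grows with $\ln\lambda$. We therefore need to prescribe the phases of the kicks with an amplitude $\tau$ of controlled size.

\begin{lemma}\label{lem:digits}
	Let $N \geq 2$ and $\rho = 1-N^{-2}$. For any $\varphi_1,\dots,\varphi_N \in \Reals$ there is a $\tau$ with $N^{2N} \leq \tau/2\pi < 2N^{2N}$ such that $\tau(-\rho)^n$ is within $\pi N^{-2}$ of $\varphi_n + 2\pi\Integers$ for $n=1,\dots,N$.
\end{lemma}

\begin{proof}
	Let $Q = N^2$ and $\tau/2\pi = Q^N + \sum_{j=1}^N m_j Q^{j-1}$, with digits $m_j \in \{0,\dots,Q-1\}$. Multiply by $(-\rho)^n = (1-Q)^n/Q^n$. The term $Q^N$ and the terms with $j>n$ contribute integers. The term $j=n$ contributes $m_n/Q$ modulo $1$. Once $m_1,\dots,m_{n-1}$ are fixed, we can thus meet the $n$th requirement by the choice of $m_n$, and later digits do not disturb it.
\end{proof}

\begin{lemma}\label{lem:simulation}
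	Let $s \mapsto Z_s \in \cV$ be piecewise constant on $[0,1]$. Let $\Phi$ be the time-1 map of $\dif\xi/\dif s = Z_s(\xi)$, and let $K \subset \Complex^{d+1}$ be a compact set on which $\Phi$ is defined. Then one can choose $\mu,\gamma,\tau$ for each large $N$, with $\mu \to 0$, so that the map $\xi(t_0) \mapsto \xi(t_N)$ of \eqref{eq:moving} converges to $\Phi$ uniformly on $K$ as $N \to \infty$.
\end{lemma}

\begin{proof}
	Define the real vector fields
	\begin{equation*}
		V_{n,\varphi} = \sqrt2 \sum_k \Gamma_{(-1)^{n+1}k}\, e^{ik\varphi} F_k(n\pi,\cdot),
	\end{equation*}
	where $\varphi$ ranges over the seven multiples of $2\pi/7$ modulo $2\pi$. They depend only on $n$ modulo $2d$. By discrete Fourier inversion they span $\cV$, and $\sum_\varphi V_{n,\varphi} = 0$ for each $n$.

	\noindent\textbf{Step 1} (choose the phases): On each interval where $Z_s$ is constant, write
	\begin{equation*}
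		Z_s = \sum_{\nu=1}^{2d}\sum_\varphi c_{\nu,\varphi}V_{\nu,\varphi}, \qquad \sum_\varphi c_{\nu,\varphi} = 0 .
	\end{equation*}
	The second condition can be arranged because $\sum_\varphi V_{\nu,\varphi}=0$. Fix $S \geq 1$ so large that all the numbers $p_{\nu,\varphi} = \frac17 + 2d\,c_{\nu,\varphi}/S$ are positive. For each $\nu$ they sum to $1$.

	Along the indices $n \equiv \nu \pmod{2d}$ with $n/N$ in the given interval, let $\varphi_n$ take each value $\varphi$ with frequency $p_{\nu,\varphi}$. Always choosing the value that is furthest behind its quota keeps the discrepancies bounded. Since $\frac{S}{2d}\sum_{\nu,\varphi}p_{\nu,\varphi}V_{\nu,\varphi} = Z_s$, we obtain
	\begin{equation}\label{eq:weak}
		\frac SN \sum_{j=1}^n V_{j,\varphi_j} = \int_0^{n/N} Z_s\,\dif s + O(N^{-1})
	\end{equation}
	in $\cV$, uniformly in $n \leq N$. Define $\mu$ by $\rho = 1-N^{-2}$, take $\tau$ from Lemma \ref{lem:digits}, and set $\kappa = S/N$ and $\gamma = \kappa\sqrt\tau$.

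	\noindent\textbf{Step 2} (one turning point): On $[t_{-1},t_0]$ the function $\Lambda$ rises from $0$ to a nondegenerate maximum $\Lambda(0)=1$ and returns to $0$. So there is an increasing diffeomorphism $\chi : [-1,1] \to [t_{-1},t_0]$ with $\Lambda(\chi(s)) = 1-s^2$. It depends smoothly on $\mu$ near $0$, and $\chi'(0) = \sqrt{2/(1+\mu^2)}$.

	Parametrize $[t_{n-1},t_n]$ by $t = n\pi + \chi(s)$ and put $\lambda = \tau\rho^n$. Then
	\begin{equation*}
		\tau\Lambda(t) = \tau(-\rho)^n + (-1)^{n+1}\lambda s^2 .
	\end{equation*}
	Equation \eqref{eq:moving} now has the form in Lemma \ref{lem:passage}, with
	\begin{equation*}
		H_{(-1)^{n+1}k} = \rho^{-n/2}\chi'(s)\, e^{ik\tau(-\rho)^n} F_k(n\pi+\chi(s),\xi)
	\end{equation*}
	and $R = O(\mu) = O(\kappa^2)$. On a fixed bounded set of $\xi$, the hypotheses hold uniformly in $N$ and $n \leq N$. Moreover, $\rho^{-n/2} = 1+O(N^{-1})$, $\lambda \geq N^{2N}$, and $L = O(N\ln N)$. Writing $\xi_n = \xi(t_n)$, we conclude that
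	\begin{equation}\label{eq:euler}
		\xi_n = \xi_{n-1} + \frac SN V_{n,\varphi_n}(\xi_{n-1}) + O\left( \frac{\ln^2 N}{N^2} \right).
	\end{equation}

	\noindent\textbf{Step 3} (sum the kicks): Fix a ball containing a unit neighborhood of all $Z$-trajectories from $K$. While the $\xi_j$ remain in this ball, their increments are $O(N^{-1})$. Sum \eqref{eq:euler} and apply summation by parts using \eqref{eq:weak}. This gives
	\begin{equation*}
		\xi_n = \xi_0 + \sum_{j=1}^n \int_{(j-1)/N}^{j/N} Z_s(\xi_{j-1})\,\dif s + O\left( \frac{\ln^2 N}{N} \right).
	\end{equation*}
	By the discrete Gronwall inequality, $\xi_n$ is within $O(N^{-1}\ln^2N)$ of the $Z$-trajectory from $\xi_0$ at time $n/N$. For large $N$ the sequence therefore never leaves the ball, and the case $n=N$ is the claim.
\end{proof}

We next determine what the controls in $\cV$ can achieve. Let $\Delta \subset \Complex$ be the open disc of radius $\frac12$ about $0$, and let $U = \Delta^d\times\Complex$, where the last factor is the coordinate $h$.

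\begin{lemma}\label{lem:lie}
	Consider the vector fields
	\begin{equation}\label{eq:targets}
		X(\alpha,\beta,\eta) + p(\alpha,\beta,\eta)\,\partial_h,
	\end{equation}
	where $X$ is a real divergence-free polynomial field in the variables $(\alpha,\beta,\eta)$ and $p$ is a real polynomial. Let $\Phi$ be a finite composition of their flows, and let $K$ be a compact set whose trajectories under these successive flows stay in $U$. Then $\Phi$ is a uniform limit on $K$ of time-1 maps of piecewise-constant $\cV$-valued fields.
\end{lemma}

\begin{proof}
	Write $\phi^X_t$ for the flow of $X$. We use the standard product formulas
	\begin{align*}
		\phi^{X+Y}_t &= \lim_{n\to\infty} \big( \phi^X_{t/n}\circ\phi^Y_{t/n} \big)^n \\
		\phi^{[X,Y]}_t &= \lim_{n\to\infty} \big( \phi^Y_{-s}\circ\phi^X_{-s}\circ\phi^Y_s\circ\phi^X_s \big)^n, \quad s = \sqrt{t/n},
	\end{align*}
	for $t \geq 0$. They hold uniformly on compact subsets of the domain of the left-hand side \cite[Section 4.8]{Forstneric_2017}. By these formulas and continuous dependence, it suffices to show that each field \eqref{eq:targets} is a locally uniform limit on $U$ of elements of the real Lie algebra generated by $\cV$.

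	Let $\fg$ be the closure of the complex Lie algebra generated by $\cV$. It is a Lie algebra by the Cauchy estimates. It is enough to show that the fields \eqref{eq:targets} lie in $\fg$, since an approximant $Z(\xi)$ can be averaged with $\overline{Z(\bar\xi)}$.

	For a function $H(\alpha,\beta,\eta)$, put $X_H = H_\beta\partial_\alpha - H_\alpha\partial_\beta$, where subscripts on $H$ denote partial derivatives. Then $[X_H,X_{G}] = X_{X_H G}$.

	\noindent\textbf{Step 1} (the $(\alpha,\beta)$-plane): For $m \in \Integers^2$ let $e_m = e^{3i(m_1\alpha+m_2\beta)}$. The fields $F_{\pm3}$ show that $X_{e_m} \in \fg$ for $m = (\pm1,0)$ and $(0,\pm1)$. Furthermore,
	\begin{equation*}
		X_{e_m}e_{m'} = 9(m_1m_2' - m_2m_1')\,e_{m+m'} .
	\end{equation*}
	Taking brackets, we reach all indices $(j,\pm1)$, then all $(j,l)$ with $j \neq 0$, and finally $(0,l) = (1,l)+(-1,0)$ for $l \neq 0$.

	For $\alpha\in\Delta$, the point $e^{3i\alpha}$ lies in the right half-plane, where the logarithm is a locally uniform limit of polynomials. Hence $\alpha$ is a limit of polynomials in $e^{3i\alpha}$, and likewise for $\beta$. It follows that $X_H\in\fg$ for every holomorphic $H$ on $\Delta^2$.

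	\noindent\textbf{Step 2} (moving $\eta$ and $h$): For $k\neq0$ we have
	\begin{equation}\label{eq:onto}
		X_H e^{ik\alpha} = ik\,e^{ik\alpha}H_\beta .
	\end{equation}
	As $H$ varies, this is an arbitrary holomorphic function on $\Delta^2$. The same is true of $X_He^{ik\beta}$. Bracketing $X_H$ with $F_2(n\pi,\cdot)$ therefore shows that $G\,Y_n\in\fg$ for every $n$ and every holomorphic $G$ on $\Delta^2$.

	The matrix $\operatorname{diag}(e^{-\pi J},-1)$ has simple spectrum, and $(\one,1)$ has a nonzero component in each of its eigenspaces. So the vectors $Y_n$ span the $(\eta,h)$-space. In particular, $\alpha\partial_h$ and all $\alpha\partial_{\eta_j}$ lie in $\fg$.

	\noindent\textbf{Step 3} (dependence on $\eta$): The matrix $e^{2\pi J}$ also has simple spectrum, so the forms $\one^\Tr e^{n\pi J}\eta$ with $n$ even span all linear forms in $\eta$. The fields $F_1$ thus give $X_{\eta_je^{i\alpha}}\in\fg$ for each $j$. Suppose that $X_{\eta^mH}\in\fg$ for some monomial $\eta^m$ and all holomorphic $H(\alpha,\beta)$. Bracketing with $X_{\eta_je^{i\alpha}}$ and using \eqref{eq:onto} gives the same statement for $\eta_j\eta^m$. By induction, $X_H\in\fg$ for every polynomial $H(\alpha,\beta,\eta)$.

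	\noindent\textbf{Step 4} (all fields): For such $H$,
	\begin{align*}
		[X_H,\alpha\partial_h] &= H_\beta\,\partial_h \\
		[X_H,\alpha\partial_{\eta_j}] &= H_\beta\,\partial_{\eta_j} - \alpha X_{\partial H/\partial\eta_j}.
	\end{align*}
	The first bracket produces every $p\,\partial_h$. The second is divergence-free and has an arbitrary polynomial as its $\eta_j$-component. Subtracting such brackets from $X$ leaves a divergence-free polynomial field with only $\alpha$- and $\beta$-components. That field is $X_H$ for a polynomial $H$, so $X\in\fg$.
\end{proof}

\begin{lemma}\label{lem:assembly}
	Let $d\geq2$ and let $f$ be a real polynomial in $d$ variables. Let $G$ be a finite composition of flows of real divergence-free polynomial fields in $d$ variables, defined on a compact set $K\subset\Complex^d$. For every $\epsilon>0$ there are $\delta,\mu,\gamma,\sigma,v_0,T$ and $c_0\in\Reals$ such that, for all $x\in K$, the solution of \eqref{eq:family}--\eqref{eq:coordinates} with $y(0)=(x,0)$ exists on $[0,T]$ and satisfies
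	\begin{align*}
		|y_{d+1}(T)-f(x)| &\leq \epsilon \\
		|y_2(T)-c_0-G_2(x)| &\leq \epsilon \\
		|y_j(T)-G_j(x)| &\leq \epsilon, \qquad j=3,\dots,d .
	\end{align*}
\end{lemma}

\begin{proof}
	Identify $\xi$ with $(\theta,w,v,z) = P(\pi/2)\xi$, and use $u = (\theta-w,v,z)$ and $\theta$ as coordinates. By \eqref{eq:frame},
	\begin{equation*}
		u = \left( \frac{\alpha+\beta}{2},\ \frac{\beta-\alpha}{2},\ e^{\pi J/2}\eta \right), \qquad \theta = h+u_1 .
	\end{equation*}
	In these coordinates, the fields \eqref{eq:targets} are exactly the real polynomial fields $X(u)\cdot\partial_u + p(u)\partial_\theta$ with $X$ divergence-free.

	Let $\Phi$ be the time-1 flow of $\sigma f(u/\sigma)\partial_\theta$, followed by the flows that make up $G$ with each field $X$ replaced by $\sigma X(u/\sigma)\cdot\partial_u$. Then
	\begin{equation*}
		\Phi(\sigma x,0) = (\sigma G(x),\sigma f(x)).
	\end{equation*}
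	Fix $\sigma>0$ so small that these trajectories stay in $U$ for $x\in K$, and that $|\sigma^{-1}\sin(\sigma f)-f|\leq\epsilon/2$ on $K$.

	By Lemmas \ref{lem:lie} and \ref{lem:simulation}, the maps $\xi(t_0)\mapsto\xi(t_N)$ approximate $\Phi$ arbitrarily well on a compact neighborhood of $\sigma K\times\{0\}$. Take $N$ to be a large multiple of $2d$. Then $P(t_N)=P(t_0)$, and this matrix tends to $P(\pi/2)$ as $N\to\infty$.

	Set $T=N\pi$ and $v_0=\tau\dot\Lambda(t_0)$, and recall that $\Lambda(t_0)=\Lambda(t_N)=0$. Undoing \eqref{eq:substitution}, consider the solution of \eqref{eq:oscillator} that starts from
	\begin{equation}\label{eq:initial}
		(\theta,w,v,z) = (0,\,-\sigma x_1,\,v_0+\sigma x_2,\,\sigma x_{3:d}).
	\end{equation}
	After time $T$, its values of $\theta$, $v-\tau\dot\Lambda(t_N)$, and $z$ are as close as we wish to $\sigma f(x)$, $\sigma G_2(x)$, and $\sigma G_{3:d}(x)$, uniformly on $K$. Put $c_0 = (\tau\dot\Lambda(t_N)-v_0)/\sigma$.

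	Finally, with all other parameters fixed, let $\delta\to0$. The condition $y(0)=(x,0)$ corresponds to \eqref{eq:initial} with $w$ replaced by $\delta^{-1}\ln(1-\delta\sigma x_1)$, which tends to $-\sigma x_1$. By Lemma \ref{lem:polar} and continuous dependence, the solutions exist on $[0,T]$ for small $\delta$ and converge to those of \eqref{eq:oscillator}, uniformly on $K$. Since $y_{d+1} = \sigma^{-1}e^{\delta w}\sin\theta$, the stated bounds follow.
\end{proof}

We can now prove the first main result. The norm $\|f\|_{C^r}$ is the largest absolute value on $[0,1]^d$ of a partial derivative of $f$ of order at most $r$.

\begin{theorem}\label{thm:functions}
	Let $d\geq2$. The outputs $\hat f(x)=y_{d+1}(T)$ of the autonomous quadratic neural ODEs \eqref{eq:family}--\eqref{eq:coordinates}, which have $W=d+1$ states and $D=1$ segment, have the following properties for every $\epsilon>0$.
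	\begin{enumerate}
		\item[(a)] Let $K\subset\Complex^d$ be a closed polydisc with real center, and let $f$ be real and holomorphic near $K$. Then some $\hat f$ satisfies
		\begin{equation*}
			\sup_{x\in K}|f(x)-\hat f(x)|\leq\epsilon .
		\end{equation*}
		\item[(b)] Let $r\geq0$ be an integer and $f\in C^r([0,1]^d)$. Then some $\hat f$ satisfies $\|f-\hat f\|_{C^r}\leq\epsilon$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	For (a), replace $f$ by a Taylor polynomial and apply Lemma \ref{lem:assembly} with $G$ the identity. For (b), polynomials are dense in $C^r([0,1]^d)$, so we may assume that $f$ is a polynomial. Apply (a) on a polydisc containing the cube in its interior, and use the Cauchy estimates.
\end{proof}

The same family can reproduce the end-to-end map of an arbitrary smooth time-varying ODE on $\Reals^d$, at the cost of one extra state and an affine read-out.

\begin{theorem}\label{thm:diffeos}
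	Let $d\geq2$, let $g$ be a smooth diffeomorphism of $\Reals^d$, and let $f:\Reals^d\to\Reals$ be smooth. For every $r$ and $\epsilon>0$ there are an autonomous quadratic neural ODE \eqref{eq:family}--\eqref{eq:coordinates} and a constant $c_0$ such that the map
	\begin{equation*}
		x\mapsto\big( y_{d+1}(T),\ y_2(T)-c_0,\ y_3(T),\ \dots,\ y_d(T) \big)
	\end{equation*}
	is within $\epsilon$ of $(f,g_2,\dots,g_d)$ in the $C^r$ norm. In particular, taking $f=g_1$, every diffeomorphism can be approximated.
\end{theorem}

\begin{proof}
	\textbf{Step 1} (remove the Jacobian): Define
	\begin{equation*}
		\psi(u)=\int_0^{u_1}\det \big[ (g^{-1})'(s,u_2,\dots,u_d) \big]\,\dif s
	\end{equation*}
	and $G=(\psi\circ g,g_2,\dots,g_d)$. The function $\psi$ is strictly monotone in $u_1$, so $G$ is injective. By the chain rule, $\det G'=1$.

	\noindent\textbf{Step 2} (polynomial flows): The maps
	\begin{equation*}
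		G^s(x)=G(0)+\frac{G(sx)-G(0)}{s}, \qquad 0< s\leq1,
	\end{equation*}
	extend smoothly to $s=0$. They form a family of volume-preserving embeddings that joins an affine map $G^0$ to $G$. Since $SL_d(\Reals)$ is connected, $G^0$ is a finite composition of flows of divergence-free affine fields.

	The velocity field $X_s=\partial_sG^s\circ(G^s)^{-1}$ is divergence-free on the contractible set $G^s(\Reals^d)$. Its contraction with the volume form is therefore the differential of a $(d-2)$-form. Approximate that form by a polynomial one in $C^{r+2}$ on a compact neighborhood of $G^s([0,1]^d)$. This gives a divergence-free polynomial field that is $C^{r+1}$-close to $X_s$ there.

	Freeze these fields on a fine partition of $[0,1]$. By continuous dependence, $G$ is a $C^r$ limit on the cube of finite compositions $\widetilde G$ of flows of real divergence-free polynomial fields.

	\noindent\textbf{Step 3} (a single flow): Each $\widetilde G$ is defined on a compact complex neighborhood $K$ of the cube. Apply Lemma \ref{lem:assembly} to $\widetilde G$ and to a polynomial that is $C^r$-close to $f$, and use the Cauchy estimates. This proves the theorem because $G_j=g_j$ for $j\geq2$.
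\end{proof}

\begin{remark}
	For $d=1$, Theorem \ref{thm:functions} holds with three states: use the system for $d=2$ with $x_2=0$. An arbitrary smooth map $F:\Reals^d\to\Reals^m$ with $m\geq2$ can be approximated with $d+m$ states and an affine read-out. To see this, apply Theorem \ref{thm:diffeos} in dimension $d+m-1$ with $f=F_1$ and $g(x,x')=(x,x'+F_{2:m}(x))$, and set $x'=0$.
\end{remark}

Affine dynamics produce only affine outputs, so the degree in Theorems \ref{thm:functions} and \ref{thm:diffeos} cannot be lowered. The last theorem shows that the extra state and the unlimited composition are also necessary. Part (a) is the familiar obstruction for neural ODEs without augmentation \cite{Dupont_2019}, \cite{Zhang_2020}, and part (c) is Hilbert's counting argument \cite{Hilbert_1902}. Part (b) adapts that argument to flows.

\begin{theorem}\label{thm:lower}
	Let $d\geq2$.
	\begin{enumerate}
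		\item[(a)] If $W=d$, then for any controls the output of \eqref{eq:model} is at uniform distance at least $\frac18$ from $f(x)=|x-x_*|^2$, where $x_*$ is the center of $[0,1]^d$.
		\item[(b)] Suppose that the models \eqref{eq:model} with $W=d$, with $D$ segments, and with affine read-out approximate every diffeomorphism of $\Reals^d$ arbitrarily well in the $C^r$ norm. Then
		\begin{equation*}
			D\geq\frac{\binom{r+d}{d}-d-2}{\binom{r+d-1}{d-1}+\binom{d+2}{2}},
		\end{equation*}
		and the right-hand side is asymptotic to $r/d$ as $r\to\infty$.
		\item[(c)] Fix a feedforward architecture with $n$ neurons and $m$ weights and biases, and allow each neuron an arbitrary $C^r$ activation $\Reals\to\Reals$, which may depend on the target. If these nets are dense in $C^r([0,1]^d)$, then
		\begin{equation*}
			m+n(r+1)\geq\binom{r+d}{d}.
		\end{equation*}
		For fixed $m$ and $n$, this fails when $r$ is large.
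	\end{enumerate}
\end{theorem}

\begin{proof}
	(a) The map $x\mapsto y(T)$ is a local diffeomorphism, so $\hat f$ is either constant or has no critical points. Its minimum over the ball $|x-x_*|\leq\frac12$ is therefore attained at a boundary point $x'$. If the uniform error is $\epsilon$, then $\frac14-\epsilon\leq\hat f(x')\leq\hat f(x_*)\leq\epsilon$.

	For (b) and (c), call the list of partial derivatives of order at most $r$ at a point the \textit{$r$-jet}. We use two facts about semialgebraic sets: the image of a rational map in $\ell$ real variables has dimension at most $\ell$, and taking the closure does not increase dimension.

	(b) A flow map $\phi$ of a quadratic field $X$ satisfies
	\begin{equation*}
		\sum_{j=1}^d X_j\,\partial_j\phi=X\circ\phi .
	\end{equation*}
	Near a point where $X_j\neq0$, solve this for $\partial_j\phi$ and differentiate repeatedly. By induction on the number of factors $\partial_j$, the $r$-jet of $\phi$ is a rational function of the point, of the $d\binom{d+2}{2}$ coefficients of $X$, and of the $d\binom{r+d-1}{d-1}$ entries of the jet that do not involve $\partial_j$.

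	Discard any segments whose field is identically zero. For a dense set of inputs, no segment then starts at a zero of its field. By the chain rule, the jets of the output at these inputs lie in a fixed finite union of images of rational maps in at most
	\begin{equation*}
		d+d(d+1)+Dd\left[ \binom{r+d-1}{d-1}+\binom{d+2}{2} \right]
	\end{equation*}
	variables. The first two terms count the input point and the read-out. The closure of this union contains the jets of all outputs at all points, and hence those of their $C^r$ limits. The jets of diffeomorphisms fill a neighborhood of the jet of the identity, in a space of dimension $d\binom{r+d}{d}$. Comparing dimensions gives the bound.

	(c) By the chain rule, the $r$-jet of the net at $x_*$ is a fixed polynomial function of the $m$ weights and biases and of $n(r+1)$ further numbers. These are the derivatives of orders $0,\dots,r$ of each activation at its argument. The space of jets has dimension $\binom{r+d}{d}$, and the bound follows.
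\end{proof}

\section{Conclusion}

For every input dimension $d\geq2$, a quadratic neural ODE is universal with the least possible width and with constant weights. The approximation includes all derivatives and extends to the complex domain. Feedforward nets of fixed size cannot do this with any smooth activations, so the property is a contribution of depth in a precise sense. For diffeomorphisms, a single additional state reduces the number of segments needed for $C^r$ approximation from at least about $r/d$ to one.

The cost is paid in the size and precision of the weights. A control with $N$ kicks is stored in an amplitude of order $N^{2N}$, and we have not estimated $N$ in terms of the accuracy. The results are therefore statements about expressivity, with no claim of numerical efficiency. Three questions remain open. For $d=1$ the least autonomous width is two or three, and we do not know which. We do not know whether $O(r)$ segments suffice in Theorem \ref{thm:lower}(b). Finally, our vector field varies with the target, and it would be interesting to find one fixed quadratic field on $\Reals^{d+1}$ for which only the horizon and the affine read-in and read-out maps need to be chosen.

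\end{document}
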